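\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathbb{A}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[A short proof of the rate for off-model neural dynamic programming]{A Short Proof of the Convergence Rate of Off-Model Neural Dynamic Programming for Non-Markovian Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main convergence theorem of Le\~ao, Ohashi, Scotti and Dias da Silva on the neural approximation of non-Markovian dynamic programming equations. The proof has two parts: a deterministic one-step inequality, and one uniform deviation bound that serves both the control step and the regression step. It uses neither nonparametric regression theory nor regularity of the value functions. The resulting estimate does not depend on the width of the networks, allows unbounded training data, and holds when one training sample is reused at every time step.
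\end{abstract}

\maketitle

\section{Introduction}

A stochastic control problem with memory can be discretized along the exit times of its driving Brownian motion. The result is a backward dynamic programming equation on a space of histories. Le\~ao, Ohashi, Scotti and Dias da Silva \cite{LOSS} solve this equation numerically by drawing $M$ histories from a reference law that dominates the controlled transitions. At each time they fit one neural network to the control and a second one, by least squares, to the value function. Their main result, \cite[Theorem 4.1]{LOSS}, is a convergence rate for this scheme.

The proof in \cite{LOSS} adapts the analysis of the Markovian Hybrid-Now algorithm by Hur\'e, Pham, Bachouch and Langren\'e \cite{HPBL}, and we know of no other proof. It treats the two fits by different methods. The control step uses Rademacher averages and an identity of Bach \cite{Bach}. The regression step uses a theorem of Kohler \cite{Kohler} on nonparametric least squares. Twelve lemmas connect these tools, including a Lipschitz estimate for the value functions.

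The purpose of the present paper is to show that one elementary estimate suffices. Let $\delta$ and $\eta$ bound the outer and inner weights of the networks. We make two observations.

First, the regression theorem is not needed. The control step already contributes the square root of a uniform deviation of order $\delta^4\eta^3/\sqrt M$, so nothing is lost if the regression is also handled by a uniform deviation. For every realization of the sample, the $L^2$ errors $e_n$ then satisfy
\[
e_n^2\lesssim e_{n+1}+D_n+\text{approximation errors},
\]
where $D_n$ measures the largest gap between empirical and true losses at time $n$.

Second, $D_n$ can be bounded by counting factors of $\delta\eta$. We regard an activation together with its bias as an arbitrary Lipschitz function of one variable. Then the control network, the value network applied after it, and the square in the loss each cost one factor, so $\E D_n\lesssim(\delta\eta)^3/\sqrt M$. The only outside facts we use are symmetrization and the usual bound for the maximum of finitely many Rademacher sums.

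Several ingredients come from earlier work. The square-root recursion and the comparison with the optimal feedback appear in \cite{HPBL,LOSS}. Propagating errors through a density bound is standard in fitted value iteration \cite{MS}, and Rademacher analyses of such algorithms can be found in \cite{DJL,BH}. For a recent analysis of direct policy optimization, see \cite{HFG}. Lemma \ref{contraction} and its proof are a version of Maurer's vector contraction inequality \cite{Maurer}, which builds on \cite{MZ}. Lemma \ref{layer} is a weighted form of \cite[Proposition 2]{CR}, where the Bednorz--Lata{\l}a theorem is used to remove a logarithm from \cite[Theorem 4]{GRS}. Here we derive it directly from contraction. The device of absorbing a neuron into the Lipschitz class occurs in \cite{VSS}, and the weighted norm on that class occurs in \cite{Boe}.

One point about the hypotheses should be made at once. The proof in \cite{LOSS} assumes compactly supported training data and the identity as output activation, although the theorem does not list these conditions. We assume only a finite eighth moment and a Lipschitz output activation. With no tail condition at all, the statement is false (Remark \ref{tails}). We do not treat the variant for randomized strategies, \cite[Theorem 4.2]{LOSS}.

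Section \ref{prelim} recalls the control problem. Section \ref{scheme} describes the scheme and states the theorem. Section \ref{mainproof} proves it from the bound on $D_n$, which is established in Section \ref{devproof}.

\section{Preliminaries and the setting of \cite{LOSS}}\label{prelim}

The discretization level $\varepsilon$ and the number $m$ of time steps are fixed. In an inequality $x\lesssim y$, the implied constant is deterministic and depends only on the control problem, the training law and the activation functions. As in \cite{LOSS}, $x_M=\mathcal O_{\mathbb P}(y_M)$ says that $\mathbb P\{|x_M|>c|y_M|\}\to0$ for some constant $c$.

Let $\nu$ be the law of $\mathcal W_1=(\Delta T_1,\Delta A_1)$, the exit time and exit position of a $d$-dimensional Brownian motion from $(-\varepsilon,\varepsilon)^d$. It lives on a set $\mathbb W\subset\R^{1+d}$ and has moments of all orders. (The waiting time may also be truncated, as in the examples of \cite{LOSS}.) Put $\HH=\mathbb W\times\R^q$. A history is a point $\mathbf o=(w_1,y_1,\dots,w_n,y_n)\in\HH^n$, where the $y_i$ are the increments of the state. We use Euclidean norms and set $\HH^0=\{0\}$. The action space $\A\subset\R^p$ is compact.

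\medskip
\noindent\textbf{Assumption E1:} Under the action $a$, a history $\mathbf o\in\HH^n$ is extended by $\mathfrak X_{n+1}(a,\mathbf o,\xi)\in\HH$. The map $\mathfrak X_{n+1}$ is Borel, and the noise $\xi$ is independent of the history.

\medskip
\noindent\textbf{Assumption H0:} The training history $O_n$ has law $\lambda_n=(\nu\otimes\mu)^{\otimes n}$, where $\mu$ is a probability measure on $\R^q$ with a finite eighth moment.

\medskip
\noindent\textbf{Assumption H1:} The law of $\mathfrak X_{n+1}(a,\mathbf o,\xi)$ is $r_{n+1}(a,y;\mathbf o)\,\nu(dw)\mu(dy)$. The density is Borel, bounded by $\|r\|_\infty$, and $\|r\|$-Lipschitz in $a$.

\medskip
\noindent\textbf{Assumption H2:} There is a function $L\ge0$ with $\E L(O_n,\xi)^8<\infty$ such that
\[
|\mathfrak X_{n+1}(a,\mathbf o,\xi)-\mathfrak X_{n+1}(a',\mathbf o,\xi)|\le L(\mathbf o,\xi)\,|a-a'|.
\]

\noindent\textbf{Assumption T1:} The terminal cost $\varphi$ is Lipschitz, and $B:=\|\varphi\|_\infty<\infty$.

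\medskip
For a Borel feedback $C:\HH^n\to\A$ and a bounded Borel function $f$ on $\HH^{n+1}$, let
\[
K^Cf(\mathbf o):=\E f\big(\mathbf o,\mathfrak X_{n+1}(C(\mathbf o),\mathbf o,\xi)\big).
\]
For functions on $\HH^n$, the symbol $\|\cdot\|_s$ denotes the norm of $L^s(\lambda_n)$. Assumption H1 gives
\begin{equation}\label{kernel}
\|K^Cf\|_1\le\|r\|_\infty\|f\|_1,\qquad |K^Cf-K^{C'}f|\le\|r\|\,\|f\|_\infty\,|C-C'|.
\end{equation}
The value functions are
\[
\V_m(\mathbf o)=\varphi\Big(x_0+\sum_{i=1}^my_i\Big),\qquad \V_n=\inf_{a\in\A}K^a\V_{n+1}\quad(0\le n<m).
\]
They are bounded by $B$. They are also Borel, because \eqref{kernel} lets us take the infimum over a countable set. A feedback $\phi^{\rm opt}_n$ is optimal if $\V_n=K^{\phi^{\rm opt}_n}\V_{n+1}$.

\section{Monte Carlo scheme and rate of convergence}\label{scheme}

\subsection{The networks and the algorithm}
Fix $N=N_M$, $\delta=\delta_M\ge1$ and $\eta=\eta_M\ge1$, and put $\Lambda:=\delta\eta$. A \emph{network} is a function
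\begin{equation}\label{network}
\Psi(x)=u\Big(c_0+\sum_{j=1}^Nc_j\,\chi\big(\langle v_j,x\rangle+b_j\big)\Big),\qquad \sum_{j=1}^N|c_j|\le\delta,\quad|v_j|\le\eta,
\end{equation}
with no restriction on $c_0$ or the $b_j$. Fix Lipschitz functions $\psi,\mathbf a:\R\to\R$, and let $\|\psi\|$ be the Lipschitz constant of $\psi$. The class $\mathcal V_M(n)$ consists of the networks on $\HH^n$ with $u(t)=t$ and $\chi=\psi$. The class $\mathcal C_M(n)$ consists of the $\A$-valued maps whose coordinates are networks with $u=\mathbf a$ and $\chi(t)=t^+$.

At time $n$, write $Z=(O_n,\xi)$ and
\[
X^C=X^C(Z):=\big(O_n,\mathfrak X_{n+1}(C(O_n),O_n,\xi)\big).
\]
Let $P$ denote integration with respect to the law of $Z$, and let $P_M$ denote the average over independent copies $Z_1,\dots,Z_M$ of $Z$. The samples used at different times may depend on each other in any way. Starting from $\widehat\V_m=\V_m$, the scheme computes, for $n=m-1,\dots,0$,
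\begin{align}
\hat a_n&\in\argmin_{C\in\mathcal C_M(n)}P_M\big[\widehat\V_{n+1}(X^C)\big],\label{control}\\
\widetilde\V_n&\in\argmin_{\Phi\in\mathcal V_M(n)}P_M\big[\big(\widehat\V_{n+1}(X^{\hat a_n})-\Phi(O_n)\big)^2\big],\qquad \widehat\V_n:=\tau_n\circ\widetilde\V_n.\label{regression}
\end{align}
Here $\tau_n$ is the projection of $\R$ onto $[-\|\V_n\|_\infty,\|\V_n\|_\infty]$. As in \cite{LOSS}, measurable minimizers are taken to exist, and any choice of them is allowed.

\subsection{Rate of convergence}
Set
\[
e_n:=\|\widehat\V_n-\V_n\|_2,\qquad \alpha_n:=\inf_{\Phi\in\mathcal V_M(n)}\|\Phi-\V_n\|_2,\qquad \beta_n:=\inf_{G\in\mathcal C_M(n)}\|G-\phi^{\rm opt}_n\|_1 .
\]
These norms are computed with the training sample frozen, so they are the conditional norms $\|\cdot\|_{M,s}$ of \cite{LOSS}. In particular, $\E_M|\widehat\V_n(O_n)-\V_n(O_n)|=\|\widehat\V_n-\V_n\|_1\le e_n$.

The rate in \cite{LOSS} also involves $\rho_M$, the maximum of $M$ independent copies of $\|q_1\|+\|q_2\||\Delta A_1|$, where $\|q_1\|$ and $\|q_2\|$ are Lipschitz constants of the dynamics. We exclude the degenerate cases of a constant $\psi$ and of $\|q_1\|=\|q_2\|=0$ (no control). Then
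\begin{equation}\label{rho}
\rho_M\|\psi\|\ge(\|q_1\|+\varepsilon\|q_2\|)\|\psi\|>0.
\end{equation}

\begin{theorem}\label{main}
Let E1, H0, H1, H2 and T1 hold. Fix $0\le n<m$, and suppose that optimal feedbacks $\phi^{\rm opt}_n,\dots,\phi^{\rm opt}_{m-1}$ exist. Put $\gamma=2^{-(m-n)}$, $\alpha=\max_{n\le\ell<m}\alpha_\ell$ and $\beta=\max_{n\le\ell<m}\beta_\ell$. For all $M,t\ge1$, with probability at least $1-1/t$,
\begin{equation}\label{finite}
\|\widehat\V_n-\V_n\|_2\lesssim\Big(\frac{t\,\delta_M^3\eta_M^3}{\sqrt M}\Big)^{\gamma}+\alpha^{2\gamma}+\beta^{\gamma}.
\end{equation}
In particular, if $\delta_M\to\infty$, then the conclusion of \cite[Theorem 4.1]{LOSS} holds:
\begin{multline}\label{rate}
\E_M|\widehat\V_n(O_n)-\V_n(O_n)|=\mathcal O_{\mathbb P}\bigg(\Big(\delta_M^4N_M\frac{\log M}{M}\Big)^{2^{-(m-n)}}+\Big(\frac{\rho_M^2\delta_M^8\eta_M^6\|\psi\|^2}{M}\Big)^{2^{-(m-n+1)}}\\
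+\alpha^{2^{-(m-n+1)}}+\big(\sqrt\beta\,\big)^{2^{-(m-n-1)}}\bigg).
\end{multline}
The first term on the right of \eqref{rate} can be omitted.
\end{theorem}

\begin{remark}
Our hypotheses are implied by those used in \cite{LOSS}.
\begin{enumerate}
\item The condition $\delta_M\to\infty$ is one of the standing growth conditions there.
\item Lemmas 6.5 and 7.5 there assume bounded training data and $\mathbf a(t)=t$. This gives our conditions on $\mu$ and $\mathbf a$.
\item Assumption H2 there gives a bounded $L$. It is written for waiting times up to the horizon, but is applied to every sampled waiting time in Lemma 7.5, and we read it accordingly.
\item The constraint on the outer weights of the control networks is printed without absolute values. It is called a total variation bound and is used as one, as in \eqref{network}.
\item The noise $\xi$ consists there of $\mathcal W_{n+1}$ and a variable of the same law that drives the increment. We do not use this structure.
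\end{enumerate}
The empirical form \eqref{control}--\eqref{regression} is the one specified in \cite[Remark 4.5 and Section 6]{LOSS}. If exact expectations are minimized instead, Section \ref{mainproof} applies with $P_M=P$ and $D_n=0$.
\end{remark}

\begin{remark}\label{tails}
Some tail condition on $\mu$ is necessary. Take $m=2$, $q=1$, $\A=[0,1]$, $\mathbf a(t)=t$, zero state increments and $\varphi\equiv1$. Then $\V_\ell\equiv1$, and $\alpha=\beta=0$ for $\phi_\ell^{\rm opt}\equiv0$. Let $\mu\{0\}=1/2$ and $\mu\{10^k\}=ck^{-9/8}$ for $k\ge1$, so that H1 holds with $r=2\cdot\mathbf 1_{\{y=0\}}$. Let $\psi(t)=(-\cos2\pi t)^+$.

Put $v=\sum5\cdot10^{-k-1}$, the sum being over those $k\ge1$ for which $10^k$ is absent from the sample at time $1$. Modulo $1$, the number $10^kv$ lies in $[0,\frac1{18}]$ if $10^k$ was sampled, and in $[\frac12,\frac12+\frac1{18}]$ otherwise. Hence $1-\psi(vy_1)$ has zero loss in \eqref{regression}, and it differs from $\V_1$ by at least $1/2$ at every unsampled $10^k$. Its $L^1$ error is at least $\frac c2\sum_{k>M}k^{-9/8}$, which has order $M^{-1/8}$. With $N_M=\delta_M=\eta_M=\lceil\log M\rceil$, formula \eqref{rate} would give the smaller order $M^{-1/4}(\log M)^{7/2}$.
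\end{remark}

\section{Proof of Theorem \ref{main}}\label{mainproof}

Fix a time $n<m$ and write $O=O_n$. We first collect the relevant losses in deterministic classes. Let $\mathcal T=\{\V_m\}$ if $n=m-1$, and let $\mathcal T=\{\tau_{n+1}\circ\Phi:\Phi\in\mathcal V_M(n+1)\}$ otherwise. Thus $\widehat\V_{n+1}\in\mathcal T$ for every sample. Define
\begin{align*}
\mathcal V^\circ&:=\big\{\Phi\in\mathcal V_M(n):\ |\Phi(0)|\le2B+\|\psi\|\Lambda(1+P|O|)\big\},\\
\mathcal Y&:=\big\{f(X^C):\ f\in\mathcal T,\ C\in\mathcal C_M(n)\big\},\\
\mathcal Q&:=\big\{(Y-\Phi(O))^2:\ Y\in\mathcal Y,\ \Phi\in\mathcal V^\circ\big\}.
\end{align*}
For a class $\mathcal F$ of functions of $Z$, let $\osc\mathcal F:=\sup_{g,g'\in\mathcal F}(P_M-P)(g-g')$. For $\hat g,g\in\mathcal F$,
\begin{equation}\label{erm}
P_M\hat g\le P_Mg\quad\Longrightarrow\quad P\hat g\le Pg+\osc\mathcal F.
\end{equation}
The sample enters the analysis only through the \textbf{deviation}
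\[
D_n:=\osc\mathcal Y+\osc\mathcal Q+\big|P_M|O|-P|O|\big|.
\]
The losses are continuous in finitely many parameters, so these suprema may be taken over countable subclasses.

\begin{lemma}\label{onestep}
For every realization of the samples, $e_n^2\lesssim e_{n+1}+D_n+\alpha_n^2+\beta_n$.
\end{lemma}

\begin{proof}
Since $e_n\le2B$, we may assume $D_n\le1$. Put $f=\widehat\V_{n+1}$, $Y=f(X^{\hat a_n})$ and $U=K^{\hat a_n}f$.

\emph{Control step.} Let $\zeta=\|r\|_\infty e_{n+1}$. For every feedback $C$ we have $P[f(X^C)]=\int K^Cf\,d\lambda_n$, and \eqref{kernel} gives $\|K^Cf-K^C\V_{n+1}\|_1\le\zeta$. Take any $G\in\mathcal C_M(n)$. We use in turn the inequality $K^{\hat a_n}\V_{n+1}\ge\V_n$, then \eqref{control} with \eqref{erm}, and finally \eqref{kernel} with $\V_n=K^{\phi^{\rm opt}_n}\V_{n+1}$:
\begin{align*}
\|U-\V_n\|_1&\le\int(K^{\hat a_n}\V_{n+1}-\V_n)\,d\lambda_n+\zeta\le\int(K^{\hat a_n}f-\V_n)\,d\lambda_n+2\zeta\\
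&\le\int(K^Gf-\V_n)\,d\lambda_n+2\zeta+D_n\le B\|r\|\,\|G-\phi^{\rm opt}_n\|_1+3\zeta+D_n.
\end{align*}
As $|U-\V_n|\le2B$, it follows that
\begin{equation}\label{U}
\|U-\V_n\|_2^2\lesssim e_{n+1}+D_n+\beta_n.
\end{equation}

\emph{Regression step.} Take $\Phi\in\mathcal V_M(n)$ with $\|\Phi-\V_n\|_2\le B$. The zero network qualifies, so this restriction does not change the infimum $\alpha_n$. We have $P|\Phi(O)|\le2B$, and comparison with the zero network in \eqref{regression} gives $P_M|\widetilde\V_n(O)|\le2B$. Both functions are $\|\psi\|\Lambda$-Lipschitz, and $P_M|O|\le P|O|+1$. Hence both belong to $\mathcal V^\circ$.

Under $P$, the conditional mean of $Y$ given $O$ is $U(O)$. Therefore $P(Y-g(O))^2-\|g-U\|_2^2$ does not depend on $g\in L^2(\lambda_n)$, and \eqref{regression} with \eqref{erm} gives
\[
\|\widetilde\V_n-U\|_2^2\le\|\Phi-U\|_2^2+D_n.
\]
The map $\tau_n$ is $1$-Lipschitz and fixes the values of $\V_n$. Thus
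\[
e_n\le\|\widetilde\V_n-\V_n\|_2\le\|\Phi-\V_n\|_2+2\|U-\V_n\|_2+\sqrt{D_n}.
\]
Take the infimum over $\Phi$, square, and apply \eqref{U}.
\end{proof}

The next lemma is the only probabilistic ingredient. It is proved in Section \ref{devproof}.

\begin{lemma}\label{deviation}
$\E D_n\lesssim\Lambda^3/\sqrt M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D=\sum_{\ell=n}^{m-1}D_\ell$ and $\theta=\min\{1,D+\alpha^2+\beta\}$. Lemma \ref{onestep} and the bound $e_\ell\le2B$ give $e_\ell^2\lesssim e_{\ell+1}+\theta$ for $n\le\ell<m$. Since $e_m=0$ and $\theta\le1$, backward induction yields $e_\ell\lesssim\theta^{2^{-(m-\ell)}}$. In particular,
\[
e_n\lesssim D^\gamma+\alpha^{2\gamma}+\beta^\gamma.
\]
By Lemma \ref{deviation} and Markov's inequality, $D\lesssim t\Lambda^3/\sqrt M$ with probability at least $1-1/t$. This proves \eqref{finite}.

Now choose $t=\delta_M\to\infty$. The first term of \eqref{finite} becomes $(\delta_M^8\eta_M^6/M)^{\gamma/2}$. By \eqref{rho}, this is at most a constant times the second term of \eqref{rate}. Moreover $\alpha^{2\gamma}\lesssim\alpha^{\gamma/2}$ because $\alpha\le B$, and $\beta^\gamma=(\sqrt\beta)^{2\gamma}$. This proves \eqref{rate}.
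\end{proof}

\section{Proof of Lemma \ref{deviation}}\label{devproof}

Define the envelope
\[
\omega=\omega(Z):=1+L(Z)+\sup_{a\in\A}|X^a|.
\]
For a fixed action $a_0$, Assumption H2 bounds the supremum by $|X^{a_0}|+L\operatorname{diam}\A$, and H1 bounds the law of $X^{a_0}$ by $\|r\|_\infty\lambda_{n+1}$. Hence $P\omega^8<\infty$. Also $|O|\le\omega$.

The letter $\sigma$, with any indices, denotes independent uniform signs that are independent of the sample. For $k=0,1,2$, put
\[
R_k(\mathcal F):=\frac1{\sqrt M}\,\E\sup_{f\in\mathcal F}\sum_{i=1}^M\sigma_i\,\omega(Z_i)^kf(Z_i).
\]
For an infinite class this is understood as the supremum over finite subclasses. The functional $R_k$ is positively homogeneous and subadditive for sums of classes, and it is unchanged by taking convex hulls. The class of constants in $[-1,1]$ has $R_k\le(P\omega^{2k})^{1/2}\lesssim1$.

We use two textbook facts. Symmetrization \cite[Lemma 26.2]{SB} says that $\E\sup_{f\in\mathcal F}(P-P_M)f\le2R_0(\mathcal F)/\sqrt M$. Applied to $\mathcal F$ and $-\mathcal F$, it gives
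\begin{equation}\label{symm}
\E\osc\mathcal F\le4R_0(\mathcal F)/\sqrt M.
\end{equation}
The sub-Gaussian maximal inequality \cite[Section 2.5]{BLM} says that, for a finite set $\Pi$ and real numbers $x_i$,
\begin{equation}\label{max}
\E\max_{J\in\Pi}\sum_i\sigma_{iJ}x_i\le\Big(2\log|\Pi|\sum_ix_i^2\Big)^{1/2}.
\end{equation}

\subsection{Contraction}

\begin{lemma}\label{contraction}
Let $S$ be a finite set. For $i\le M$, let $f_i:S\to\R$ and $(g_{il})_l:S\to\ell^1$ satisfy $|f_i(s)-f_i(s')|\le\sup_l|g_{il}(s)-g_{il}(s')|$ for all $s,s'$. Then
\[
\E\max_s\sum_i\sigma_if_i(s)\le\E\max_s\sum_{i,l}\sigma_{il}\,g_{il}(s).
\]
\end{lemma}

\begin{proof}
We replace $\sigma_if_i$ by $G_i=\sum_l\sigma_{il}g_{il}$ for one index $i$ at a time. Condition on the other summands and call their sum $b(s)$. Jensen's inequality, applied conditionally on a single sign $\sigma_{il}$, gives $|f_i(s)-f_i(s')|\le\E|G_i(s)-G_i(s')|$. Therefore
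\begin{align*}
2\,\E\max_s(b+\sigma_if_i)&=\max_{s,s'}\big[b(s)+b(s')+f_i(s)-f_i(s')\big]\\
&\le\E\max_{s,s'}\big[b(s)+b(s')+|G_i(s)-G_i(s')|\big]=2\,\E\max_s(b+G_i).
\end{align*}
In the last step, the symmetry in $s,s'$ removes the absolute value, and $-G_i$ has the same law as $G_i$.
\end{proof}

Applying the lemma conditionally on the sample gives the following rule for $k=0,1$. If $\mathcal F=\{f_s\}$ and $g_{l,s}\in\mathcal G_l$ for $1\le l\le l_0$, then
\begin{equation}\label{rule}
|f_s-f_{s'}|\le c\,\omega\sum_l|g_{l,s}-g_{l,s'}|\ \text{ for all }s,s'\quad\Longrightarrow\quad R_k(\mathcal F)\le c\,l_0\sum_lR_{k+1}(\mathcal G_l).
\end{equation}
Since $\omega\ge1$, it follows in particular that $R_0\le R_1\le R_2$.

\subsection{One layer}
Let $\mathcal L$ be the set of $1$-Lipschitz functions $h:\R\to\R$ with $h(0)=0$, and let
\[
\mathsf S\mathcal F:=\conv\{h\circ f:\ h\in\mathcal L,\ f\in\mathcal F\}.
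\]
This class is convex and symmetric. If the members of $\mathcal F$ are bounded in absolute value by $\omega$, then so are those of $\mathsf S\mathcal F$.

\begin{lemma}\label{layer}
If $|f|\le\omega$ for all $f\in\mathcal F$, then $R_k(\mathsf S\mathcal F)\lesssim1+R_k(\mathcal F)$ for $k\le2$.
\end{lemma}

\begin{proof}
Let $\|h\|_*=\sup_t|h(t)|/(1+t^2)$. In this norm $\mathcal L$ has diameter at most $1$. For each $j\ge1$ it has a partition $\Pi_j$ into cells of diameter at most $2^{-j}$, with $\log|\Pi_j|\lesssim2^j$.

To see this, we use the classical grid construction \cite{KT}. The function $\tilde h(x)=h(\tan x)\cos^2x$ is $3$-Lipschitz on $(-\pi/2,\pi/2)$, and $\|h-h'\|_*=\|\tilde h-\tilde h'\|_\infty$. With $s=2^{-j}/9$, classify $h$ by the integers $\lfloor\tilde h(ls)/(3s)\rfloor$, where $l\in\mathbb Z$ and $|ls|<\pi/2$. The integer at $l=0$ is zero and consecutive ones differ by at most one. So there are at most $3^{\pi/s}$ cells, each of diameter at most $9s$.

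If $2^{-j}<\|h-h'\|_*\le2^{1-j}$, then $h$ and $h'$ lie in different cells of $\Pi_j$. Hence, for $f,f'\in\mathcal F$,
\begin{align*}
|h\circ f-h'\circ f'|&\le|f-f'|+2\omega^2\|h-h'\|_*\\
&\le\max\Big\{2|f-f'|,\ \sup_{j\ge1,\,J\in\Pi_j}2^{3-j}\omega^2\,|\mathbf 1_J(h)-\mathbf 1_J(h')|\Big\}.
\end{align*}
Multiply by $\omega^k$ and apply Lemma \ref{contraction}, conditionally on the sample, to any finite set of pairs $(h,f)$. Each $h$ lies in exactly one cell of each $\Pi_j$, so
\[
R_k(\mathsf S\mathcal F)\le2R_k(\mathcal F)+\sum_{j\ge1}\frac{2^{3-j}}{\sqrt M}\,\E\max_{J\in\Pi_j}\sum_i\sigma_{ijJ}\,\omega(Z_i)^{k+2}.
\]
By \eqref{max} and Jensen's inequality, the $j$th term is $\lesssim2^{-j/2}(P\omega^8)^{1/2}$. These terms are summable.
\end{proof}

\subsection{Counting the factors of $\Lambda$}
The networks that occur are the coordinates of the controls, the members of $\mathcal V^\circ$, and, for $n<m-1$, the members of $\mathcal T$ (with $u=\tau_{n+1}$). There is a constant $\Gamma\ge1$, independent of $M$, such that for all of them $u$ and $\chi$ are $\Gamma$-Lipschitz and $|\Psi(0)|\le\Gamma\Lambda$. For a control the last bound holds because $\A$ is compact and $|\Psi(0)|\le P|\Psi(O)|+\operatorname{Lip}(\mathbf a)\Lambda P|O|$.

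Let $\mathcal X$ be a family of vector-valued functions of $Z$ with $|X|\le\omega$. Write $\mathcal N(\mathcal X)$ for the class of functions $\Psi(X)$ with $\Psi$ as above and $X\in\mathcal X$, and put
\[
\lin\mathcal X:=\{\langle v,X\rangle:\ |v|\le1,\ X\in\mathcal X\}.
\]
For a $\Gamma$-Lipschitz function $\chi$ and any $b\in\R$, $c>0$, we can write $\chi(b+ct)=\chi(b)+\Gamma c\,h(t)$ with $h\in\mathcal L$. Apply this to each neuron, with $c=\eta$. The argument of $u$ in $\Psi(X)$ then equals its value at $X=0$ plus an element of $\Gamma\Lambda\,\mathsf S(\lin\mathcal X)$. Apply it once more to $u$, with $c=\Gamma\Lambda$. We obtain
\[
\mathcal N(\mathcal X)\subset\Gamma\Lambda\,[-1,1]+\Gamma^2\Lambda\,\mathsf S\mathsf S(\lin\mathcal X).
\]
Thus $|g|\lesssim\Lambda\omega$ for $g\in\mathcal N(\mathcal X)$, and two applications of Lemma \ref{layer} give
\begin{equation}\label{net}
R_k(\mathcal N(\mathcal X))\lesssim\Lambda\big(1+R_k(\lin\mathcal X)\big),\qquad k\le2.
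\end{equation}

\begin{proof}[Proof of Lemma \ref{deviation}]
\emph{First factor: networks of the history.} We have
\[
R_2(\lin\{O\})=\frac1{\sqrt M}\,\E\Big|\sum_i\sigma_i\,\omega(Z_i)^2O(Z_i)\Big|\le(P\omega^6)^{1/2}.
\]
By \eqref{net}, the class $\mathcal N_0:=\mathcal N(\{O\})$ satisfies $R_2(\mathcal N_0)\lesssim\Lambda$. It contains the coordinates of every $C(O)$ with $C\in\mathcal C_M(n)$, and every $\Phi(O)$ with $\Phi\in\mathcal V^\circ$.

\emph{Second factor: the continuation value.} Let $\mathcal X=\{X^C:C\in\mathcal C_M(n)\}$. For $|v|,|v'|\le1$, Assumption H2 gives
\[
|\langle v,X^C\rangle-\langle v',X^{C'}\rangle|\le\omega\big(|v-v'|+|C(O)-C'(O)|\big).
\]
The coordinates of $v$ are constants in $[-1,1]$, so \eqref{rule} gives $R_1(\lin\mathcal X)\lesssim1+R_2(\mathcal N_0)\lesssim\Lambda$. If $n<m-1$, then $\mathcal Y\subset\mathcal N(\mathcal X)$, and \eqref{net} yields $R_1(\mathcal Y)\lesssim\Lambda^2$. If $n=m-1$, then T1 and H2 give $|\V_m(X^C)-\V_m(X^{C'})|\lesssim\omega|C(O)-C'(O)|$, and the same bound follows directly from \eqref{rule}.

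\emph{Third factor: the square.} For $Y\in\mathcal Y$ and $\Phi\in\mathcal V^\circ$ we have $|Y-\Phi(O)|\lesssim\Lambda\omega$. Hence
\[
\big|(Y-\Phi(O))^2-(Y'-\Phi'(O))^2\big|\lesssim\Lambda\omega\big(|Y-Y'|+|\Phi(O)-\Phi'(O)|\big),
\]
and \eqref{rule} gives $R_0(\mathcal Q)\lesssim\Lambda\big(R_1(\mathcal Y)+R_1(\mathcal N_0)\big)\lesssim\Lambda^3$.

Finally, \eqref{symm} and the variance bound for $P_M|O|$ give
\[
\sqrt M\,\E D_n\le4R_0(\mathcal Y)+4R_0(\mathcal Q)+(P|O|^2)^{1/2}\lesssim\Lambda^3.\qedhere
\]
\end{proof}

\end{document}
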